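# On the convergence rate of the adaptive OPG method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive outer product of gradients (OPG) method estimates a central subspace by repeated local linear smoothing. Nagler, Claeskens and Gijbels (2025) state that its error is of order $n^{-1/2}+h^4+\ln n/(nh^d)$, where $h$ is the final bandwidth and $d$ the dimension of the subspace. We give a short proof of this rate. A change of basis in the local regression reveals the fourth-order bias, and a single moment inequality controls the random fluctuation. The printed theorem needs correcting: one of its assumptions can never hold, and the statement becomes false if only that assumption is repaired. We prove the corrected theorem, for the same estimator and with the same rate, and explain the corrections by counterexamples.

## 1 Introduction

A response often depends on a long vector of covariates through a few linear combinations only. This can happen for a regression function, for a conditional distribution, or for the dependence between several responses. Once the combinations are known, nonparametric smoothing can be done in low dimension.

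For regression functions, the relevant combinations span the central mean subspace of Cook and Li (2002). Härdle and Stoker (1989) estimated such a direction from gradients, and Xia et al. (2002) introduced the OPG method. Hristache et al. (2001) and Dalalyan et al. (2008) studied procedures that adapt the smoothing window to the current estimate. Xia (2007) analysed an adaptive OPG method for conditional densities, and Yin and Li (2011) worked with families of transformed responses. Nagler, Claeskens and Gijbels (2025), NCG from here on, brought these ideas to conditional copulas. Their main consistency result, Theorem 7.1, gives the rate of an adaptive OPG method for an arbitrary finite family of transformations. Its closest predecessor is Theorem 3.1 of Xia (2007).

The proof of NCG first derives an asymptotically linear expansion of the local linear estimator. This takes uniform laws for Euclidean function classes, an explicit inverse of the limiting design matrix, and a fourth-order Taylor expansion. The expansion is then inserted into the OPG matrix, which is treated by a U-statistic projection and a Davis–Kahan theorem.

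In this paper we obtain the rate without these steps. We centre the redundant covariates at their conditional mean, which makes the local design matrix almost block diagonal. We then condition on the covariates and treat the OPG matrix as a polynomial of degree two in the errors. The centring is a local form of the partialling-out device of Robinson (1988). Conditioning on the design and iterating a bound that is uniform in the smoothing window follows Hristache et al. (2001) and Dalalyan et al. (2008), who estimate linear functionals of the gradient.

Section 2 recalls the method. Section 3 states the result, and Section 4 explains how and why it differs from the printed one. Section 5 returns to conditional dependence models. The proof of the rate is in Appendices A.1–A.3.

## 2 Notation and background on the adaptive OPG method

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$, and let $\mathcal G$ be a finite set of real functions on $\mathbb R^q$. Put
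$$m_g(x)=\mathrm E\{g(Y)\mid X=x\},\qquad \epsilon_g=g(Y)-m_g(X).$$
Let $\mathcal S$ be the span of the central mean subspaces of $g(Y)$, $g\in\mathcal G$, and let $d\ge1$ be its dimension. We write $P$ for the orthogonal projector onto $\mathcal S$ and $Q=I-P$. Each $m_g$ depends on $x$ only through $Px$. For a compact set $\mathcal D$, the OPG matrix
$$\Delta=\sum_{g\in\mathcal G}\mathrm E\{\nabla m_g(X)\nabla m_g(X)^\top\mathbb 1(X\in\mathcal D)\}$$
therefore satisfies $Q\Delta=0$. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm.

Let $K$ be a univariate kernel, extended to vectors as a product kernel. Given $B\in\mathbb R^{p\times p}$ and $h>0$, let $\widehat\nabla m_g(x)$ be the slope of the affine least squares fit of $g(Y_i)$ on $X_i$ with weights $K\{B^\top(X_i-x)/h\}$. With $J=\{j:X_j\in\mathcal D\}$, set
$$\widehat\Delta(B,h)=\sum_{g\in\mathcal G}\frac1n\sum_{j\in J}\widehat\nabla m_g(X_j)\widehat\nabla m_g(X_j)^\top .$$

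For a positive semidefinite matrix $H=V\Lambda V^\top$ with eigenvalues in decreasing order, define $\Phi(H)=V\operatorname{diag}\{s(\Lambda)\}$. Here $s$ is a stabilizing function such that $s(\Lambda)_k=0$ whenever $k>d$ and $\Lambda_{kk}=0$. Write $B_0=\Phi(\Delta)$, and $\Lambda_0$ for the eigenvalue matrix of $\Delta$.

The method of NCG fixes $\rho\in(0,1)$, starts from $\widehat B^{(0)}=I$ and $h_0\asymp(\ln n/n)^{1/(p+6)}$, and iterates
$$\widehat B^{(t+1)}=\Phi\{\widehat\Delta(\widehat B^{(t)},h_t)\},\qquad h_{t+1}=\max(\rho h_t,h_\infty).$$
Let $\widehat P^{(t)}$ be the projector onto the $d$ leading eigenvectors from which $\widehat B^{(t)}$ is built.

## 3 The convergence rate

### 3.1 The printed statement

Define
$$\alpha_n=n^{-1/2}+h_\infty^4+\frac{\ln n}{nh_\infty^d}.$$
Theorem 7.1 of NCG asserts that the limit of the iteration satisfies
$$\|\widehat B^{(\infty)}-B_0\|=O_p(\alpha_n) \tag{3.1}$$
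if $h_\infty\to0$, $nh_\infty^d/\ln n\to\infty$, and their Assumptions A1–A5 hold. Assumption A3 requires the eigenvalues of
$$M(x)=\mathrm E\Big\{\binom{1}{X-x}\binom{1}{X-x}^{\!\top}\,\Big|\,B_0^\top X=B_0^\top x\Big\}$$
to be bounded away from zero. By A5, the columns of $B_0$ span $\mathcal S$.

**Lemma 3.1.** *The matrix $M(x)$ is singular.*

*Proof.* Take $0\ne v\in\mathcal S$. Under the conditioning, $v^\top(X-x)=0$. Hence $M(x)(0,v^\top)^\top=0$. ∎

Read literally, the printed theorem is thus vacuously true. To say something about the estimator, we must ask for nondegeneracy only in the directions orthogonal to $\mathcal S$.

### 3.2 The corrected statement

Let the columns of $V_1$ and $V_2$ be orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$, and put $Z=V_1^\top X$ and $W=V_2^\top X$. Let $\mathcal U$ be a bounded open neighbourhood of $\mathcal D$, and $\mathcal Z=V_1^\top\mathcal U$.

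**Assumptions.**

- **B1.** $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$, and $K(0)>0$.
- **B2.** $X$ is bounded. The density of $X$ on $\mathcal U$ and the density $f$ of $Z$ on $\mathcal Z$ exist, are Lipschitz, and are bounded away from zero.
- **B3.** On $\mathcal Z$, the function $\mu(z)=\mathrm E(W\mid Z=z)$ is twice continuously differentiable, and the eigenvalues of $\mathrm{Var}(W\mid Z=z)$ are bounded away from zero.
- **B4.** Each $m_g$ is three times continuously differentiable on $\mathcal U$, and $\mathrm E(|\epsilon_g|^k\mid X)$ is bounded for every $k$.
- **B5.** $\Delta$ has rank $d$, the function $s$ is Lipschitz near $\Lambda_0$, and $s(\Lambda_0)_k\neq0$ for $k\le d$.
- **B6.** Each $\gamma_g(z)=\mathrm{Cov}(W,\epsilon_g^2\mid Z=z)$ is Lipschitz on $\mathcal Z$.

We measure the distance from $B$ to $B_0$ up to a choice of basis in $\mathcal S$:
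$$\delta(B)=\min_{H\in\mathbb R^{p\times p}}\|B-B_0H\|=\|QB\|.$$

**Theorem 3.1.** *Let $h_\infty\to0$ and $nh_\infty^{d+2}\to\infty$. Under B1–B6,*
$$\limsup_{t\to\infty}\big\{\delta(\widehat B^{(t)})+\|\widehat P^{(t)}-P\|\big\}=O_p\Big(n^{-1/2}+h_\infty^4+\frac{\ln n}{nh_\infty^d}\Big).$$

The theorem does not presuppose that the iteration converges. When it does, the bound applies to $\widehat B^{(\infty)}$. For $d\le3$, the choice $h_\infty=n^{-1/8}/\ln n$ of NCG gives the rate $n^{-1/2}$.

The term $h^4$ has a simple source. The Taylor remainder of $m_g$ is a function of $Z$ of size $h^2$. After a local affine change of variables, $W$ is orthogonal to every function of $Z$, up to an error $h^2$. The bias of the fitted slope in $W$ is the product of these two quantities.

## 4 Differences between the printed and the corrected statement

Assumptions B1–B5 correspond to A1–A5 of NCG, with A3 repaired. We need fewer derivatives of $f$ and $m_g$, and the nonzero eigenvalues need not be distinct. We have also written out conditions that the proof of NCG uses without listing them:

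- bounded covariates (their Lemma A.2);
- $K(0)>0$ (their Corollary A.1);
- a tail condition on $g(Y)$ (their Proposition A.1 is applied with bounded envelopes);
- smoothness slightly beyond $\mathcal D$ (their Taylor expansions);
- a regular density of $X$ and a Lipschitz $s$ (the first step of their Section A.3).

Three further differences remain.

1. **The error is measured up to a choice of basis.** Xia (2007), and NCG in their simulations, also do this.
2. **We require $nh_\infty^{d+2}\to\infty$.** This is stronger than the printed condition. It is weaker than $nh_\infty^{d+2}/\ln n\to\infty$, which NCG use when they take their contraction factor $b_n$ to be $o(1)$. The bandwidth that minimizes $\alpha_n$ is covered. We make no claim about the subspace error for smaller bandwidths.
3. **Assumption B6 is new.** It controls the covariance between the fitted slopes in $Z$ and in $W$. It holds with $\gamma_g=0$ if the conditional variances depend only on $Z$, and hence whenever $\mathcal S$ is the central subspace.

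The following examples explain these changes, and are verified in Appendix A.4. In both, $X=(Z,W)$ is uniform on $[-2,2]^2$, $\varepsilon$ is a symmetric random sign independent of $X$, $\mathcal G$ contains only the identity, and $K$ satisfies B1. Both meet all assumptions of NCG apart from the impossible eigenvalue bound.

**Example 4.1.** Let $Y=Z^3+\varepsilon$, $\mathcal D=[-1,1]^2$ and $s(\Lambda)=(\Lambda_{11},\Lambda_{22})$. Then B1–B6 hold. For both $h_\infty=n^{-1/8}$ and $h_\infty=n^{-1/3}$ we have $\alpha_n\asymp n^{-1/2}$, and (3.1) fails. In the first case, the leading eigenvalue has a bias of order $h_\infty^2$. In the second case $nh_\infty^{d+2}=1$, and the noise in the fitted slopes inflates that eigenvalue by an amount that does not vanish. ∎

**Example 4.2.** Let $Y=Z+\{1+a(Z)W/4\}^{1/2}\varepsilon$, where $a$ is continuous and $|a|\le1$. Take $s\equiv(1,0)$, $h_\infty=n^{-3/10}$ and $\mathcal D=\mathcal D_0\times[-1,1]$, with
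$$\mathcal D_0=\{0\}\cup\bigcup_{l\ge1}\big[(2l+1)^{-1/3},(2l)^{-1/3}\big].$$
All conditions of Theorem 3.1 other than B6 hold, but its conclusion fails for some $a$. So B6 cannot simply be dropped. ∎

## 5 Estimation of central dependence subspaces

Suppose the conditional margins of $Y$ are continuous and known. Let $U_X$ have components $F_{Y_l\mid X}(Y_l)$, $l=1,\dots,q$. Its conditional distribution given $X$ is the conditional copula. Theorem 3.1, applied to the responses $g(U_X)$, gives the rate for the central dependence subspaces of NCG.

If $\mathcal G$ identifies the central copula subspace, the law of $U_X$ given $X$ depends only on $Z$, so B6 is automatic. The moment condition in B4 holds for Spearman's, Blomqvist's and Gini's measures, because $g$ is bounded. It also holds for van der Waerden's coefficient, where $g(U_X)$ is a product of two conditionally standard normal variables.

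## Appendix A Technical proofs

We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$ for all large $n$ and small $h$, where $C$ does not depend on $n$, $h$, $B$ or the sample indices.

### A.1 Preliminaries

We use two classical inequalities for independent centred variables $\epsilon_1,\dots,\epsilon_n$.

- *Bernstein's inequality.* If $|\epsilon_i|\le b$ and $\sum_i\mathrm E\epsilon_i^2\le v$, then $\Pr(|\sum_i\epsilon_i|>y)\le2\exp\{-y^2/(2v+2by/3)\}$.
- *Whittle's (1960) inequality.* If $k\ge2$ and $\max_i\mathrm E|\epsilon_i|^{2k}\le b$, then
$$\Xi=\sum_ia_i\epsilon_i+\sum_{i,l}a_{il}(\epsilon_i\epsilon_l-\mathrm E\epsilon_i\epsilon_l) \tag{A.1}$$
has $L^k$ norm at most $C_{k,b}(\sum_ia_i^2+\sum_{i,l}a_{il}^2)^{1/2}$.

Kolmogorov's chaining argument makes the second inequality uniform in a parameter. For a function $a$ on a set $\Theta$, let $[a]$ be its supremum norm plus its Lipschitz constant. Note that $[ab]\le[a][b]$.

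**Lemma A.1.** *Let the coefficients in (A.1) be Lipschitz functions on a subset $\Theta$ of a fixed ball in $\mathbb R^{p\times p}$. Suppose that each moment of $\epsilon_i$ is bounded uniformly in $i$. Then*
$$\mathrm E\sup_\Theta|\Xi|\lesssim\omega:=\Big(\sum_i[a_i]^2+\sum_{i,l}[a_{il}]^2\Big)^{1/2}.$$

*Proof.* Let $k=2p^2$. By Whittle's inequality, the $L^k$ norms of $\Xi(\theta)$ and $\Xi(\theta)-\Xi(\theta')$ are $O(\omega)$ and $O(\omega\|\theta-\theta'\|)$. For $u=0,1,\dots$, take a $2^{-u}$-net of $\Theta$ with $O(2^{up^2})$ points. Link each point of net $u+1$ to a nearest point of net $u$. The largest increment over these links has expectation $\lesssim(2^{up^2})^{1/k}2^{-u}\omega=2^{-u/2}\omega$. Sum over $u$ and use the continuity of $\Xi$. ∎

The next lemma reduces the problem to a bound on $Q\widehat\Delta$.

**Lemma A.2.** *There are $c>0$ and $L\ge1$ with the following property. Let $H$ be positive semidefinite with $\|H-\Delta\|\le c$, and let $P_H$ project onto its $d$ leading eigenvectors. Then $B=\Phi(H)$ satisfies*
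$$\|B\|\le L,\qquad |B^\top v|\ge|v|/L\quad\text{for all }v\in\mathcal S, \tag{A.2}$$
*and $\delta(B)+\|P_H-P\|\le L\|QH\|$.*

*Proof.* Let $(\lambda_k,v_k)$ be the eigenpairs of $H$. For small $c$, Weyl's inequality and B5 show that $s(\Lambda)$ is bounded, and that $\lambda_k$ and $|s(\Lambda)_k|$ are bounded away from zero for $k\le d$.

For $k\le d$ we have $Qv_k=QHv_k/\lambda_k$. Since the two projectors have equal rank, $\|P_H-P\|=\|QP_H\|\lesssim\|QH\|$.

For $k>d$, the min–max principle applied to $\mathcal S^\perp$ gives $\lambda_k\le\|QH\|$. Replacing these eigenvalues by zero makes $s(\Lambda)_k$ vanish, so $|s(\Lambda)_k|\lesssim\|QH\|$ by B5. Thus every column of $QB$ is $O(\|QH\|)$.

Finally, $\|QH\|=\|Q(H-\Delta)\|\le c$. For small $c$ and $v\in\mathcal S$, this gives $|B^\top v|\gtrsim|P_Hv|\ge|v|/2$. ∎

### A.2 A uniform bound for one iteration

Put
$$N=nh^d,\qquad r=(\ln n/N)^{1/2},\qquad\kappa=1/(Nh^2),$$
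and suppose $\kappa\le1$. Then $h\ge n^{-1/(d+2)}$, so $r\to0$. Let $\mathcal B_h$ be the set of matrices that satisfy (A.2) and $\delta(B)\le\eta h$. The constant $\eta\in(0,1]$ is chosen in Step 1 below. We abbreviate $\delta=\delta(B)$ and $e=r+\delta/h$.

**Proposition A.1.** *There are an event $\mathcal E_h$ of probability at least $1-1/n$ and a random variable $\zeta_h\ge0$ with $\mathrm E\zeta_h\lesssim n^{-1/2}$ such that, on $\mathcal E_h$ and for all $B\in\mathcal B_h$,*
$$\|\widehat\Delta(B,h)-\Delta\|\lesssim h^2+he+\kappa+\zeta_h/h, \tag{A.3}$$
$$\|Q\widehat\Delta(B,h)\|\lesssim h^4+r^2+(h+\kappa)\delta+\zeta_h. \tag{A.4}$$

The bounds can be summed over $\mathcal G$, so we fix $g$ and drop it from the notation. Let $T_{ij}=(Z_i-Z_j)/h$, and parametrize $B$ by $\theta=(A,F)=(B^\top V_1,B^\top V_2/h)$. The weights of the fit at $X_j$ are
$$w_{ij}=K\{AT_{ij}+F(W_i-W_j)\}.$$
On $\mathcal B_h$ we have $|u|/L\le|Au|\le L|u|$ and $\|F\|=\delta/h\le1$. Since $X$ is bounded, there is a constant $R$ such that $w_{ij}$ and $K(AT_{ij})$ vanish for $|T_{ij}|>R$. Write $i\sim j$ if $j\in J$ and $|T_{ij}|\le R$.

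**Lemma A.3.** *Let $\varphi(x',x)$, which may depend on $h$, be $O(1)$ for $x\in\mathcal D$ and $|V_1^\top(x'-x)|\le Rh$. Let $\bar\varphi_j(z)$ be $\mathrm E\{\varphi(X,x)\mid Z=z\}$ evaluated at $x=X_j$. With probability at least $1-n^{-2}$:*

*(a) every index occurs in $O(N)$ pairs $i\sim j$;*

*(b) for $k=1,2$, all $j\in J$ and all $B\in\mathcal B_h$,*
$$\frac1N\sum_iw_{ij}^k\varphi(X_i,X_j)=\int K(Au)^k\,(\bar\varphi_jf)(Z_j+hu)\,du+O(e).$$

*Proof.* Fix $j$ and $A$, and condition on $X_j\in\mathcal D$. Consider the sums over $i\ne j$ of $\mathbb 1(|T_{ij}|\le2R)$ and of $K(AT_{ij})^k\varphi(X_i,X_j)$. Their terms are independent, bounded, and nonzero with probability $O(h^d)$. By Bernstein's inequality, each sum is within $CNr$ of its mean except with probability $n^{-C'}$, where $C'$ is as large as we wish if $C$ is large. Take a union bound over $j$ and over an $n^{-1}$-net of the matrices $A$, which has polynomial size.

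The first sum is then $O(N)$ for all $j\in J$. This gives (a), because $i\sim j$ and $i\sim j'$ imply $|T_{j'j}|\le2R$. The second sum gives (b) for $F=0$ and $A$ in the net, since the term $i=j$ contributes $O(1/N)$. By (a) and B1, passing to a general $(A,F)$ costs $O(n^{-1}+\delta/h)$. ∎

*Proof of Proposition A.1.*

**Step 1: a change of basis.** With $\mu'$ the Jacobian of $\mu$, define for $i\sim j$
$$U_{ij}=W_i-\mu(Z_j)-\mu'(Z_j)(Z_i-Z_j)=W_i-\mu(Z_i)+O(h^2). \tag{A.5}$$
Stack $1$, $T_{ij}$ and $U_{ij}$ into a vector $\psi_{ij}$, and label its blocks $1$, $T$, $U$. The entries of $\psi_{ij}$ form a basis of the affine functions of $X_i$, so regressing on $\psi_{ij}$ leaves the fit at $X_j$ unchanged. The function $\beta^\top\psi_{ij}$ has slope
$$G_j\beta=V_1\beta_T/h+\{V_2-V_1\mu'(Z_j)^\top\}\beta_U,\qquad\text{so that}\quad QG_j\beta=V_2\beta_U. \tag{A.6}$$

The scaled Taylor remainder
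$$\nu_{ij}=h^{-2}\{m(X_i)-m(X_j)-\nabla m(X_j)^\top(X_i-X_j)\}$$
depends only on $Z_i$ and $Z_j$. By B4, it equals a quadratic form in $T_{ij}$ up to $O(h)$, with bounded coefficients that depend on $Z_j$. With $\sigma^2(x)=\mathrm E(\epsilon^2\mid X=x)$, set
$$S_j=\frac1N\sum_iw_{ij}\psi_{ij}\psi_{ij}^\top,\qquad\tau_j=\frac1N\sum_iw_{ij}\psi_{ij}\nu_{ij},\qquad\Omega_j=\frac1N\sum_iw_{ij}^2\sigma^2(X_i)\psi_{ij}\psi_{ij}^\top.$$
Let $\mathcal E_h$ be the event that Lemma A.3 holds for all entries of these arrays. It depends only on the covariates, and we work on it from now on. All three arrays are $O(1)$. Suppressing $j$, we have
$$S_{U1},\ S_{UT},\ \tau_U=O(h^2+e),\qquad S_{T1},\ \tau_T,\ \Omega_{UT}=O(h+e). \tag{A.7}$$

Indeed, in the first group $\varphi$ is $U_{ij}$ times a bounded function of $(Z_i,Z_j)$, so $\bar\varphi_j=O(h^2)$ by (A.5). In the second group, $(\bar\varphi_jf)(Z_j+hu)$ is within $O(h)$ of an odd function of $u$, while $K(Au)$ is even. For $\Omega_{UT}$, this odd function is $f(Z_j)\gamma(Z_j)u^\top$. This is the only use of B6.

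By B1, $K(Au)$ is bounded away from zero on a fixed ball around the origin. By B2, B3 and Lemma A.3, the diagonal blocks of $S_j$ are therefore uniformly positive definite up to an error $O(e)$. The other blocks are $O(h+e)$, and $e\le r+\eta$. None of these constants depends on $\eta$, so we can fix $\eta$ small enough that $\|S_j^{-1}\|\lesssim1$.

If $\Pi$ is the coordinate projector onto one block, then
$$\Pi S^{-1}-S^{-1}\Pi=S^{-1}(S\Pi-\Pi S)S^{-1}.$$
Hence the off-diagonal blocks of $S^{-1}$ obey the bounds given for $S$ in (A.7). Multiplying out,
$$(S^{-1}\tau)_U=O(h^2+e),\qquad(S^{-1}\tau)_T=O(h+e),\qquad(S^{-1}\Omega S^{-1})_{UT}=O(h+e). \tag{A.8}$$

**Step 2: the conditional mean.** Least squares reproduces affine functions. This gives the exact identity $\widehat\nabla m(X_j)=b_j+\sum_i\ell_{ij}\epsilon_i$, where
$$b_j=\nabla m(X_j)+h^2G_jS_j^{-1}\tau_j,\qquad\ell_{ij}=N^{-1}w_{ij}G_jS_j^{-1}\psi_{ij}.$$
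Given the covariates, $\widehat\Delta$ thus has mean
$$\bar\Delta=\frac1n\sum_{j\in J}(b_jb_j^\top+\Sigma_j),\qquad\Sigma_j=N^{-1}G_jS_j^{-1}\Omega_jS_j^{-1}G_j^\top. \tag{A.9}$$
By (A.6), (A.8) and $Q\nabla m=0$,
$$|b_j-\nabla m(X_j)|\lesssim h^2+he,\qquad|Qb_j|\lesssim h^4+h^2e,\qquad\|\Sigma_j\|\lesssim\kappa,\qquad\|Q\Sigma_j\|\lesssim\frac1N+\frac e{Nh}.$$
Here $h^2e\le h^4+r^2+h\delta$. Moreover $1/(Nh)=(\kappa/N)^{1/2}\le r$, so $e/(Nh)\le r^2+\kappa\delta$. With $\Delta_n=n^{-1}\sum_{j\in J}\nabla m(X_j)\nabla m(X_j)^\top$, we conclude that
$$\|\bar\Delta-\Delta_n\|\lesssim h^2+he+\kappa,\qquad\|Q\bar\Delta\|\lesssim h^4+r^2+(h+\kappa)\delta. \tag{A.10}$$

**Step 3: the fluctuation.** Let $Q_h=Q+hP$. Given the covariates, $Q_h(\widehat\Delta-\bar\Delta)$ has the form (A.1), with matrix coefficients
$$a_i=\frac1n\sum_{j\in J}Q_h(\ell_{ij}b_j^\top+b_j\ell_{ij}^\top),\qquad a_{il}=\frac1n\sum_{j\in J}Q_h\ell_{ij}\ell_{lj}^\top.$$
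Regard these as functions of $\theta$. We have $[w_{ij}]\lesssim\mathbb 1(i\sim j)$, so $[S_j]$ and $[\tau_j]$ are $O(1)$ by Lemma A.3(a). So is $[S_j^{-1}]$, because $S^{-1}-\tilde S^{-1}=S^{-1}(\tilde S-S)\tilde S^{-1}$. Further, $\|G_j\|\lesssim1/h$, $\|Q_hG_j\|\lesssim1$ and $Q_h\nabla m=h\nabla m$. Therefore
$$[b_j]\lesssim1,\qquad[Q_hb_j]\lesssim h,\qquad[\ell_{ij}]\lesssim\frac{\mathbb 1(i\sim j)}{Nh},\qquad[Q_h\ell_{ij}]\lesssim\frac{\mathbb 1(i\sim j)}N.$$
Counting pairs with Lemma A.3(a) gives $[a_i]\lesssim1/n$, $[a_{il}]\lesssim1/(nNh)$ and $\sum_{i,l}[a_{il}]\lesssim1/h$. Hence
$$\sum_i[a_i]^2+\sum_{i,l}[a_{il}]^2\lesssim\frac{1+\kappa}n\le\frac2n.$$

Now define
$$\zeta_h=\mathbb 1_{\mathcal E_h}\sup_{B\in\mathcal B_h}\|Q_h(\widehat\Delta-\bar\Delta)\|+\|\Delta_n-\Delta\|.$$
The first term has mean $O(n^{-1/2})$ by Lemma A.1, applied to each entry conditionally on the covariates. So does the second, because $\Delta_n$ is an average of bounded independent matrices with mean $\Delta$. Every matrix $H$ satisfies $\|QH\|\le\|Q_hH\|$ and $\|H\|\le\|Q_hH\|/h$. Thus (A.10) implies (A.3) and (A.4). ∎

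### A.3 Proof of Theorem 3.1

*The first iteration.* The proof of Proposition A.1 uses neither the minimality of $\mathcal S$ nor the rank of $\Delta$. By B2, it also applies with $\mathbb R^p$ in place of $\mathcal S$. In that case $d=p$, $Z=X$, the block $U$ is absent, and $B=I$ is admissible with $\delta=0$. At $h=h_0$ we then have $n^{-1/2}\le r\asymp h_0^3$ and $\kappa\lesssim h_0^4$. So (A.3) gives
$$\|\widehat\Delta(I,h_0)-\Delta\|=O_p(h_0^2).$$
We now return to the true $\mathcal S$. Since $Q\Delta=0$ and $h_1\ge\rho h_0$, Lemma A.2 shows that $\widehat B^{(1)}\in\mathcal B_{h_1}$ with probability tending to one.

*The later iterations.* The set $\mathcal H=\{h_t:t\ge1\}$ has $O(\ln n)$ elements, its maximum tends to zero, and its minimum is $h_\infty$. All the events $\mathcal E_h$, $h\in\mathcal H$, therefore hold simultaneously with probability tending to one. Since the bandwidths decrease geometrically,
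$$\mathrm E\sum_{h\in\mathcal H}\zeta_h/h\lesssim n^{-1/2}/h_\infty\to0.$$
Also, $\kappa\to0$ and $r^2/h\le n^{-1/(d+2)}\ln n\to0$, uniformly on $\mathcal H$. By Proposition A.1, with probability tending to one,
$$\|\widehat\Delta(B,h)-\Delta\|\le c\quad\text{and}\quad L\|Q\widehat\Delta(B,h)\|\le\eta\rho h\qquad\text{for all }h\in\mathcal H,\ B\in\mathcal B_h.$$
As $h_{t+1}\ge\rho h_t$, Lemma A.2 and induction give $\widehat B^{(t)}\in\mathcal B_{h_t}$ for all $t\ge1$.

*The limit.* Put $\delta_t=\delta(\widehat B^{(t)})+\|\widehat P^{(t)}-P\|$. For large $t$ the bandwidth is $h=h_\infty$. On the events above, Lemma A.2 and (A.4) give
$$\delta_{t+1}\le C(h^4+r^2+\zeta_h)+C(h+\kappa)\delta_t.$$
For large $n$ we have $C(h+\kappa)\le1/2$. Hence $\limsup_t\delta_t\le2C(h^4+r^2+\zeta_h)=O_p(\alpha_n)$. ∎

### A.4 Verification of the examples

This part is not needed for Theorem 3.1. In each example, let $h=h_\infty$ and suppose that the disputed bound holds. We read (3.1) as a bound on the upper limit in $t$, which covers the case of convergence.

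The late iterates then have $\delta=O_p(n^{-1/2})=o_p(h)$. After enlarging $L$ if necessary, they lie in $\mathcal B_h$ with probability tending to one. Everything in Appendix A.2 applies, except that the bound on $\Omega_{UT}$ and its consequences need B6. We have $\mu=0$ and $f=1/4$. With $k_l=\int K(Au)u^l\,du$, Lemma A.3 gives
$$S_j=\tfrac14\operatorname{diag}(k_0,k_2,\tfrac43k_0)+O(e).$$

*Example 4.1.* Here $\nu_{ij}=3Z_jT_{ij}^2+hT_{ij}^3$, so $\tau_T=hk_4/4+O(e)$. The first entry of $b_j$ is thus $3Z_j^2+h^2k_4/k_2+O(he)$. Also $\Omega_{TT}\gtrsim1$, so $(\Sigma_j)_{11}\gtrsim\kappa$. By (A.9) and Step 3, for some $c_1>0$,
$$\widehat\Delta_{11}-\Delta_{11}\ge c_1(h^2+\kappa)-O_p(hr+n^{-1/2}/h).$$
For both bandwidths, the first term dominates and is at least $c_1n^{-1/4}$. But
$$\|\widehat B^{(t+1)}-B_0\|\ge\|\widehat B^{(t+1)}\|-\|B_0\|=\|\widehat\Delta\|-\Delta_{11}\ge\widehat\Delta_{11}-\Delta_{11}.$$
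This contradicts (3.1). ∎

*Example 4.2.* Here $b_j=(1,0)^\top$, $\gamma=a/3$, and $K(Au)=K(0)K(u)+O(\delta)$. By Lemma A.3 and (A.9), for some $c_2>0$,
$$(\Sigma_j)_{21}=\frac1{nh^2}\Big\{c_2\int uK(u)^2a(Z_j+hu)\,du+O(e)\Big\}.$$
We average over $j$, use Step 3, and note that $e/(nh^2)\le r^2+\kappa\delta=O_p(n^{-1/2})$. For some $c_3>0$, this gives
$$\widehat\Delta_{21}=\frac{c_3I_h(a)}{nh^2}+O_p(n^{-1/2}),\qquad I_h(a)=\int_{\mathcal D_0}\int uK(u)^2a(z+hu)\,du\,dz.$$
On the other hand, the eigendecomposition and (A.3) give $|\widehat\Delta_{21}|\le\|\widehat\Delta\|\,\delta(\widehat B^{(t+1)})=O_p(n^{-1/2})$. Hence $I_h(a)=O(n^{1/2}h^2)=O(h^{1/3})$.

If this held for every admissible $a$, the uniform boundedness principle on $C[-2,2]$ would give $\|I_h\|=O(h^{1/3})$. Now
$$\|I_h\|=\int|\chi_h(y)|\,dy,\qquad\chi_h(y)=\int uK(u)^2\,\mathbb 1(y-hu\in\mathcal D_0)\,du.$$
The endpoints $l^{-1/3}$ of the intervals in $\mathcal D_0$ have spacings of order $l^{-4/3}$. So at least a constant times $h^{-3/4}$ of them have no other endpoint within distance $2h$. At each such endpoint $y_0$,
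$$|\chi_h(y_0+hv)|=\Big|\int_v^1uK(u)^2\,du\Big|,\qquad|v|\le1.$$
Each of them contributes a fixed positive multiple of $h$ to $\|I_h\|$. Thus $\|I_h\|\gtrsim h^{1/4}$, a contradiction. ∎
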